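# Replicable Lifting Without Learning the Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Kalavasis, Karbasi, Velegkas, and Zhou (2024). It turns a replicable PAC learner for the uniform distribution on $\{0,1\}^d$ into one for any distribution computed by a depth-$\ell$ decision tree. We give a short proof that never looks for the tree. Our algorithm runs the given learner on every subcube of codimension $\ell$ and keeps all hypotheses that repeatedly appear and pass a test. The analysis consists of one elementary lemma and one concentration bound.

The resulting theorem is also stronger. It needs neither monotonicity nor conditional samples, replicability holds under every distribution, and the cost is $(2d)^{O(\ell)}$ times a fixed polynomial. We also give a short proof of the same paper's separation between efficient replicable learning and efficient online learning.

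## 1 Introduction

A scientific finding should survive a repetition of the experiment on new data. Impagliazzo et al. (2022) turned this expectation into a requirement on learning algorithms.

**Definition 1.1** (Replicable Algorithm; Impagliazzo et al., 2022). An $n$-sample algorithm $\mathcal A$ with random string $r$ is *$\rho$-replicable under* a distribution $\mathcal P$ if
$$\Pr_{S,S'\sim\mathcal P^n,\ r}\big[\mathcal A(S;r)\ne\mathcal A(S';r)\big]\le\rho,$$
where $S,S',r$ are independent.

The two executions share their coins but not their data, and they must print the same string. Kalavasis et al. (2024) studied when this can be achieved efficiently.

### 1.1 Our Contributions

We give simpler proofs of their main result, the lifting theorem, and of their separation from online learning. As in their work, PAC learning refers to the realizable setting.

**Lifting Uniform Learners.** Suppose that a class has a replicable learner under the uniform distribution, while our data follow an unknown distribution $\mathcal D$. The cost of adapting the learner is governed by the following quantity.

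**Definition 1.2** (Decision Tree Complexity; Blanc et al., 2023). The *decision tree complexity* of a distribution $\mathcal D$ on $\{0,1\}^d$ is the least depth of a decision tree with real-valued leaves that computes $x\mapsto\mathcal D(x)$.

For complexity $\ell$, Kalavasis et al. (2024, Section 3) obtain a $\rho$-replicable learner with error $\alpha$ and failure probability $\beta$, at cost $\mathrm{poly}(d,1/\alpha,1/\rho,\log(1/\beta))^{O(\ell)}$. They assume either that $\mathcal D$ is monotone or that conditional samples from $\mathcal D$ are available. Much of their proof is spent on replicably reconstructing the tree.

> Q1. *Does replicable lifting require learning the distribution?*

It does not, and both assumptions disappear along with that step.

**Theorem 1.3** (Informal, see Theorem 2.2). *Let $\mathscr C$ be closed under restrictions and efficiently replicably learnable under the uniform distribution. Then $\mathscr C$ is replicably learnable under every distribution of decision tree complexity at most $\ell$, from random examples alone, in time $(2d)^{O(\ell)}\cdot\mathrm{poly}(d,1/\alpha,1/\rho,\log(1/\beta))$.*

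The original argument, which is the only earlier proof we know of, has five components:

1. two replicable estimators for influences;
2. a replicable tree-building algorithm, whose correctness rests on the decomposition theorem of Blanc et al. (2023);
3. a replicable estimator for the masses of the leaves;
4. a robustness analysis for leaves that are only approximately uniform;
5. a replicable procedure for boosting confidence and selecting a hypothesis.

We replace all five by a single train-and-test experiment followed by a vote. The only external tools are Markov's inequality and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality.

**Replicability & Online Learning.** The separation of Kalavasis et al. (2024, Section 2) combines the known online hardness of *One-Way Sequences* (Blum, 1994; Bun, 2020) with a replicable learner for that class. Their learner replicably estimates the mass of the positive examples. It then finds a quantile by a binary search, with randomized rounding at each step.

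> Q2. *Is a sequence of replicable estimates needed here?*

One random choice suffices.

**Theorem 1.4** (Informal, see Theorem 3.1). *One-Way Sequences have a polynomial-time replicable learner that uses $O(d\,\alpha^{-2}\rho^{-2}\log(1/\beta))$ examples.*

This also improves the dependence on the error from $\alpha^{-3}$ to $\alpha^{-2}$. We do not revisit that paper's transformation of private learners.

### 1.2 Related Work

**Replicability.** Comparing empirical frequencies with a shared random threshold is the heavy-hitters technique of Impagliazzo et al. (2022). They also amplify replicability by fixing several random strings and looking for a frequent output under each. Ghazi et al. (2021) independently gave a related amplification. Our vote is an instance of this idea, and we include its proof. Banihashem et al. (2026) combine replicable algorithms with testers to raise their success probability. For parities, the application that motivated replicable lifting, Noivirt et al. (2026) have since given an efficient replicable learner under all distributions.

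**Distributional Lifting.** Lifting of uniform learners is due to Blanc et al. (2023). Re-randomizing the fixed coordinates of a subcube comes from their work and is also used by Kalavasis et al. (2024).

The work closest to ours is the non-replicable lifter of Blanc et al. (2025), which already avoids learning the distribution and needs no conditional samples. It trains on all subcubes and then uses test data to select a tree or, greedily, a list of subcubes. We use their enumeration and their list hypotheses. Their selection step compares hypotheses trained on non-uniform data, for which the base learner promises no stability. Our observation is that, within the budget of the lifting theorem, *no selection is needed*. Each subcube can then be stabilized separately.

**One-Way Sequences.** The class, and the idea of learning it by computing forward from an early example, are due to Blum (1994). Starting from a replicable quantile is the idea of Kalavasis et al. (2024), and we change only how that quantile is found. Our method is related to the use of common binary prefixes for private interior points (Bun et al., 2015) and replicable medians (Impagliazzo et al., 2022). A random threshold along a short chain also appears, for subspaces, in Noivirt et al. (2026).

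### 1.3 Notation

We write $\mathscr C$ for the concept class, $f\in\mathscr C$ for the target, $\mathcal D$ for the marginal on $\{0,1\}^d$, and $\mathcal U$ for the uniform distribution. An $(\alpha,\beta)$-PAC learner returns $h$ with $\Pr_{x\sim\mathcal D}[h(x)\neq f(x)]\le\alpha$, with probability at least $1-\beta$. Hypotheses are strings describing functions that can be evaluated in polynomial time. Replicability under a marginal means replicability under its labeled version, for each target in $\mathscr C$.

An *$\ell$-cube* is a subset of $\{0,1\}^d$ obtained by fixing exactly $\ell$ coordinates. There are $N=2^\ell\binom d\ell\le(2d)^\ell$ of them.

## 2 Lifting Replicable Learners from Random Examples

The theorem applies to the following classes.

**Definition 2.1** (Closed under Restrictions). For a subcube $Q$, let $f_Q(x)$ be the value of $f$ after the coordinates fixed by $Q$ are overwritten in $x$ by their fixed values. A class $\mathscr C$ is *closed under restrictions* if $f_Q\in\mathscr C$ for all $f\in\mathscr C$ and all $Q$.

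**Theorem 2.2** (Replicable Lifting). *Let $\mathscr C$ be a class of Boolean functions on $\{0,1\}^d$ that is closed under restrictions. Suppose that, for all $\alpha',\rho',\beta'\in(0,1)$, a black-box algorithm $\mathcal A$ is a $\rho'$-replicable $(\alpha',\beta')$-PAC learner for $\mathscr C$ under $\mathcal U$, with $\mathrm{poly}(d,1/\alpha',1/\rho',\log(1/\beta'))$ samples and time.*

*Then for every $\ell\le d$, $\alpha,\rho\in(0,1)$ and $\beta\in(0,\rho/3)$, there is an algorithm that uses*
$$(2d)^{O(\ell)}\cdot\mathrm{poly}\big(d,1/\alpha,1/\rho,\log(1/\beta)\big)$$
*random labeled examples and time, such that:*

*(a) it is $\rho$-replicable under every distribution on $\{0,1\}^d\times\{0,1\}$;*

*(b) it $(\alpha,\beta)$-PAC learns $\mathscr C$ under every $\mathcal D$ of decision tree complexity at most $\ell$.*

This contains both cases of the theorem of Kalavasis et al. (2024), the monotone one and the one with conditional samples.

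The idea is as follows. Call a pair $(Q,g)$ a *rule*, meaning "on the $\ell$-cube $Q$, predict with $g$". Suppose we only accept rules whose error on their own cube is at most $\alpha/(2N)$. Then one rule from each cube gives total error at most $\alpha/2$, however the cubes overlap. This accuracy costs only $\mathrm{poly}(N)$. So we can keep every accepted rule, and we never need to know which cubes are leaves of the tree.

To accept rules replicably, we fix the coins of $\mathcal A$ and repeatedly train and test on $Q$. We accept $g$ if a clear majority of the trials both produce it and see it pass the test. An inaccurate hypothesis cannot win, because it usually fails the test. On a leaf of noticeable mass the data are exactly uniform, so the replicability of $\mathcal A$ supplies a winner. On any other cube it does not matter whether there is a winner, provided that the two executions agree. A random voting threshold ensures that they do.

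The full proof is in Appendix B.

## 3 Efficient Replicability versus Online Learning

Let $d\geq4$ and $k=\lfloor\sqrt d\rfloor-1$. Write points of $\{0,1\}^d$ as $(i,\sigma)$, with $i\in[2^k]$ and $\sigma\in\{0,1\}^{d-k}$. Assuming one-way functions, Blum (1994) constructs strings $G(i,s)\in\{0,1\}^{d-k}$ and bits $b(i,s)$, for seeds $s\in\{0,1\}^k$, with two properties (see also Bun, 2020).

- **Forward.** For any $j>i$, the pair $(G(j,s),b(j,s))$ is computable in polynomial time from $(j,i,G(i,s))$.
- **Reverse.** For every $i$ and uniformly random $s$, no randomized polynomial-time algorithm predicts $b(i,s)$ from $(i,G(i,s))$ with probability above $1/2+\mathrm{negl}(d)$.

The class $\mathcal{OWS}$ consists of the functions $c_s$, where $c_s(i,\sigma)=1$ exactly when $\sigma=G(i,s)$ and $b(i,s)=1$.

**Theorem 3.1.** *The class $\mathcal{OWS}$ satisfies the following.*

*(a) (Bun, 2020) Assuming one-way functions, for no constant $\gamma>0$ is there an online learner with expected regret $\mathrm{poly}(d)\,T^{1-\gamma}$ over $T$ rounds and time $\mathrm{poly}(d,T)$ per round.*

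*(b) For $\alpha,\rho\in(0,1)$ and $\beta\in(0,\rho/3)$, there is a $\rho$-replicable $(\alpha,\beta)$-PAC learner, for all marginals, with $n=O(d\,\alpha^{-2}\rho^{-2}\log(1/\beta))$ examples and $\mathrm{poly}(n)$ time.*

For (b), the two executions must agree on an early index from which to compute forward. We take an interval between two low empirical quantiles and choose its element divisible by the largest power of two. As an interval grows, this element changes at most $k$ times. So an interval of random width is unlikely to be near a change. The proof is in Appendix C.

## 4 Conclusion

Replicable lifting needs no description of the marginal, because accurate local rules can all be kept. The proof uses the base learner only with $\rho'=\beta'=1/100$. It uses the tree only to know that the support of $\mathcal D$ is covered by $\ell$-cubes on each of which $\mathcal D$ is constant. Without replicability, Blanc et al. (2025) need only $2^{O(\ell)}\mathrm{poly}(d)$ examples. Our argument does not reach that bound, and it would be interesting to find an equally short replicable one that does.

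## References

- K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, and M. Hajiaghayi. Replicable composition. arXiv:2604.10423, 2026.
- G. Blanc, J. Lange, A. Malik, and L.-Y. Tan. Lifting uniform learners via distributional decomposition. *STOC*, 2023.
- G. Blanc, J. Lange, C. Strassle, and L.-Y. Tan. A distributional-lifting theorem for PAC learning. *COLT*, 2025. arXiv:2506.16651.
- A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23(5):990–1000, 1994.
- M. Bun. A computational separation between private learning and online learning. *NeurIPS*, 2020.
- M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.
- B. Ghazi, R. Kumar, and P. Manurangsi. User-level differentially private learning via correlated sampling. *NeurIPS*, 2021.
- R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022. arXiv:2201.08430.
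- A. Kalavasis, A. Karbasi, G. Velegkas, and F. Zhou. On the computational landscape of replicable learning. *NeurIPS*, 2024. arXiv:2405.15599.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.
- M. Noivirt, J. Sorrell, and E. Tsfadia. Computationally efficient replicable learning of parities and applications. arXiv:2602.09499, 2026.

## A Preliminaries

**Theorem A.1** (DKW Inequality; Massart, 1990). *Let $\widehat F$ be the empirical distribution function of $n$ i.i.d. real random variables with distribution function $F$. For every $\eta>0$,*
$$\Pr\Big[\sup_z|\widehat F(z)-F(z)|>\eta\Big]\le2e^{-2n\eta^2}.$$

A finite set can be ordered, and then each point mass is a difference of two values of $F$. So for a distribution $p$ on any finite set, the empirical frequencies $\hat p$ of $T$ independent draws satisfy
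$$\Pr\Big[\max_g|\hat p(g)-p(g)|>\eta\Big]\le2e^{-T\eta^2/2}.\tag{1}$$

## B Proof of Theorem 2.2

### B.1 A Single Trial

Let $t=\lceil2N/\alpha\rceil$. We always run $\mathcal A$ with
$$\alpha'=\frac1{100\cdot2^\ell\, t},\qquad\rho'=\beta'=\frac1{100},$$
and we let $m$ be its sample size for these parameters. We stop $\mathcal A$, and any evaluation of a hypothesis, at the promised time bound, and use a default answer if it has not finished. Everything below is therefore well defined on arbitrary data.

> **Algorithm 1:** $\mathtt{Trial}(Q,r)$
>
> 1. Draw $100\,t(m+t)$ fresh examples and keep those in $Q$. If fewer than $m+t$ are kept, return $\bot$.
> 2. In the first $m$ kept examples, replace the coordinates fixed by $Q$ with fresh uniform bits, leaving the labels unchanged. Call the result $S$, and let $g=\mathcal A(S;r)$.
> 3. Return $g$ if it labels the next $t$ kept examples correctly. Otherwise return $\bot$.

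For a hypothesis $g$, let $p_{Q,r}(g)$ be the probability that $\mathtt{Trial}(Q,r)$ returns $g$, over the examples and the fresh bits. Let $\mu_{Q,r}=\max_{g\ne\bot}p_{Q,r}(g)$.

**Lemma B.1.** *Suppose the examples are $(x,f(x))$ with $x\sim\mathcal D$ and $f\in\mathscr C$. Let $Q$ be an $\ell$-cube.*

*(i) If $p_{Q,r}(g)>1/2$, then $\Pr_{x\sim\mathcal D}[g(x)\ne f(x)\mid x\in Q]\le1/t$.*

*(ii) If $\mathcal D$ is constant on $Q$ and $\mathcal D(Q)\ge1/t$, then $\Pr_r[\mu_{Q,r}\ge0.8]\ge1/2$.*

*Proof.* If $\mathcal D(Q)=0$, the trial always returns $\bot$ and there is nothing to prove. Otherwise, view its examples as the start of an infinite stream. The first $m+t$ points of the stream that lie in $Q$ are i.i.d. from $\mathcal D(\cdot\mid Q)$. Define Steps 2 and 3 using these points, so that Step 1 only checks whether they arrive in time.

(i) A hypothesis with conditional error above $1/t$ passes Step 3 with probability at most $(1-1/t)^t<1/2$.

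(ii) The distribution $\mathcal D(\cdot\mid Q)$ is uniform on $Q$. Hence $S$ consists of $m$ independent points from $\mathcal U$, labeled by $f_Q\in\mathscr C$, and the guarantees of $\mathcal A$ apply. For random $r$, the trial returns $\bot$ only if one of three events occurs. Each has probability at most $0.01$.

- *The points arrive too late.* The expected waiting time is $(m+t)/\mathcal D(Q)\le t(m+t)$, so Markov's inequality applies.
- *The error of $g$ against $f_Q$ under $\mathcal U$ exceeds $\alpha'$.* This has probability at most $\beta'$.
- *That error is at most $\alpha'$, but $g$ fails the test.* Since $\mathcal U(Q)=2^{-\ell}$ and $f_Q=f$ on $Q$, each of the $t$ test points is mislabeled with probability at most $2^\ell\alpha'=1/(100t)$.

Now run two trials with the same random $r$, but with independent examples and fresh bits. Their calls to $\mathcal A$ disagree with probability at most $\rho'=0.01$. So both trials return the same hypothesis with probability at least $1-2(0.03)-0.01$. That is,
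$$0.93\le\mathbb E_r\sum_{g\ne\bot}p_{Q,r}(g)^2\le\mathbb E_r\,\mu_{Q,r}.$$
Markov's inequality gives $\Pr_r[1-\mu_{Q,r}>0.2]\le0.07/0.2<1/2$. ∎

### B.2 The Lifted Learner

Let $K=\lceil\log_2(2N/\beta)\rceil$, and let $B$ be the least power of two with $B\geq 2NK/\rho$. Set
$$\eta=\frac1{30B},\qquad T=\Big\lceil\frac2{\eta^2}\ln\frac{4NK}\beta\Big\rceil.$$

> **Algorithm 2:** Replicable Lifting
>
> 1. Draw independent random strings $r_1,\dots,r_K$ for $\mathcal A$. Independently, draw $\theta$ uniformly from the grid $\{0.6+3\eta u: u=0,\dots,B-1\}\subseteq[0.6,0.7)$.
> 2. For every $\ell$-cube $Q$ and every $j\in[K]$, in a fixed order, run $\mathtt{Trial}(Q,r_j)$ independently $T$ times. If some $g\ne\bot$ is returned at least $\theta T$ times, append the rule $(Q,g)$ to a list $L$.
> 3. Output $L$. On input $x$, it applies the first rule whose cube contains $x$, and predicts $0$ if there is none.

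Since $\theta>1/2$, each vote in Step 2 has at most one winner.

*Proof of Theorem 2.2.* Let $\mathcal E$ be the event that, in all $NK$ votes, the frequency of every hypothesis $g$ is within $\eta$ of $p_{Q,r_j}(g)$. For any distribution of examples and any values of $r_1,\dots,r_K$, inequality (1) and a union bound show that $\mathcal E$ fails with probability at most $\beta/2$.

**Replicability.** Fix any distribution of examples and the strings $r_1,\dots,r_K$. The grid has spacing $3\eta$, so each of the $NK$ numbers $\mu_{Q,r_j}$ is within $\eta$ of at most one grid point. Therefore, except with probability $NK/B\le\rho/2$,
$$|\theta-\mu_{Q,r_j}|>\eta\quad\text{for all }Q\text{ and }j.$$

Suppose this holds and $\mathcal E$ occurs. If $\mu_{Q,r_j}<\theta$, the vote for $(Q,j)$ has no winner. If $\mu_{Q,r_j}>\theta$, it is won by the unique hypothesis $g$ with $p_{Q,r_j}(g)>1/2$. So $L$ is determined by the distribution, the strings and $\theta$.

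By a union bound, two executions differ with probability at most $\rho/2+2\cdot\beta/2\le\rho$. This bound needs no independence between the executions, so they may also share the fresh bits used in the trials.

**Correctness.** Take a decision tree of depth at most $\ell$ for $\mathcal D$. After removing repeated queries and splitting shallow leaves, its leaves are $2^\ell\leq N$ many $\ell$-cubes that partition $\{0,1\}^d$. The distribution $\mathcal D$ is constant on each. Call a leaf *heavy* if its mass is at least $1/t$.

By Lemma B.1(ii), except with probability $N2^{-K}\le\beta/2$, every heavy leaf $Q$ has some $j$ with $\mu_{Q,r_j}\ge0.8$. Assume this and $\mathcal E$, which together have probability at least $1-\beta$. We bound the error in two parts.

- *Points covered by no rule.* Every heavy leaf receives a rule, since $0.8-\eta>\theta$. So these points lie in the other leaves, which have total mass at most $N/t$.
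- *Points covered by a rule.* A rule $(Q,g)$ that wins the vote for $(Q,j)$ has $p_{Q,r_j}(g)\ge\theta-\eta>1/2$. By Lemma B.1(i), it mislabels a subset of $Q$ of mass at most $1/t$. Only the first rule of each cube is ever applied, so these mistakes have total mass at most $N/t$.

The error of $L$ is therefore at most $2N/t\le\alpha$.

**Complexity.** There are $NKT$ trials. Each draws $100\,t(m+t)$ examples, calls $\mathcal A$ at most once and evaluates a hypothesis at most $t$ times. Votes are counted by sorting the returned strings. The quantities $t,m,K,T$ and the running time of $\mathcal A$ are polynomial in $N$, $d$, $1/\alpha$, $1/\rho$ and $\log(1/\beta)$. Since $N\le(2d)^\ell$, the stated bound follows. ∎

## C Proof of Theorem 3.1

### C.1 Hardness of Online Learning

We recall the argument of Blum (1994) and Bun (2020).

*Proof of Theorem 3.1(a).* Suppose such a learner exists. For a suitable $T=\mathrm{poly}(d)$, it makes at most $T/4$ mistakes in expectation on any realizable sequence of length $T$. For large $d$ we have $T\le2^k$.

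Draw $s$ uniformly and present the points $(i,G(i,s))$ for $i=T,T-1,\dots,1$. Their labels under $c_s$ are $b(i,s)$. For some $i$, the learner predicts $b(i,s)$ correctly with probability at least $3/4$. By the forward property, all preceding rounds can be simulated from $(i,G(i,s))$ in polynomial time. This contradicts the reverse property. ∎

### C.2 A Replicable Learner

For a nonempty finite interval $I$ of positive integers, let $\mathrm{top}(I)$ be its element divisible by the largest power of two. It is unique, because an even multiple of $2^a$ lies between any two distinct odd multiples of $2^a$.

Assign the value $z=i$ to a positive example $(i,\sigma)$, and $z=2^k+1$ to a negative example. Let $F$ be the distribution function of $z$, and let $q(p)=\min\{i:F(i)\ge p\}$ for $p\in(0,1)$. Define $\widehat F$ and $\hat q$ in the same way from the sample. Let $B$ be the least power of two with $B\geq3k/\rho$, and set $\eta=\alpha/(8B)$.

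> **Algorithm 3:** Replicable Learner for $\mathcal{OWS}$
>
> 1. Draw $n=\lceil\ln(2/\beta)/(2\eta^2)\rceil$ examples. Draw $u\in[B]$ uniformly, and let $w=(2u-1)\eta$.
> 2. Let $J=[\hat q(\alpha/2-w),\ \hat q(\alpha/2+w)]$ and $i^*=\mathrm{top}(J)$.
> 3. If $i^*=2^k+1$, output the zero hypothesis. Otherwise output $(i^*,G(i^*,s),b(i^*,s))$. This triple describes the hypothesis that equals $c_s$ on indices $i\ge i^*$ and is $0$ on smaller indices.

*Proof of Theorem 3.1(b).* If $i^*\le2^k$, the left endpoint of $J$ is the index of a positive example in the sample, and it is at most $i^*$. The triple in Step 3 is either that labeled example or can be computed forward from it. The hypothesis is also evaluated by computing forward. Since $k^2\le d$, the sample size and running time are as stated.

For $v=0,\dots,B$, define
$$I_v=[\,q(\alpha/2-2v\eta),\ q(\alpha/2+2v\eta)\,].$$
These intervals increase with $v$, and all the quantile levels lie in $[\alpha/4,3\alpha/4]$. By Theorem A.1, $\sup_z|\widehat F(z)-F(z)|\le\eta$ with probability at least $1-\beta$. In that case $q(p-\eta)\le\hat q(p)\le q(p+\eta)$ for $p=\alpha/2\pm w$, and so
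$$I_{u-1}\subseteq J\subseteq I_u.\tag{2}$$

**Correctness.** The output errs exactly on the examples with $z<i^*$. By (2), $i^*\le q(3\alpha/4)$, so these examples have mass less than $3\alpha/4$.

**Replicability.** The exponent of two in $\mathrm{top}(I_v)$ lies in $\{0,\dots,k\}$ and is nondecreasing in $v$. By uniqueness, it strictly increases whenever $\mathrm{top}(I_v)$ changes. Hence $\mathrm{top}(I_{u-1})=\mathrm{top}(I_u)$ for all but at most $k$ values of $u$.

When this equality holds, (2) forces $i^*$ to be the common value. For a fixed target, $i^*$ determines the output. So two executions differ with probability at most $k/B+2\beta\le\rho$. ∎
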